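# Sharp Thresholds for Universal Approximation in One-Layer Attention-only Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

One attention layer can memorize a finite table of logits. We determine when it can also approximate every function of its token vectors, as an MLP does. The layer reads a start token and $S$ linearly embedded tokens from $[0,1]^d$. It has no MLP, and its width, weights and number of heads are unrestricted. Its heads have dimension at least 2 and share a positional rotation with algebraic frequencies and $r$ distinct eigenvalues. Thus $r$ is the head dimension for standard rotary embeddings, and $r=1$ for additive ones.

We prove that the layer is universal in $L^p$ if and only if
$$p<1\qquad\text{or}\qquad rd>(S-1)(d-1).$$
When the second condition fails, there is a binary look-up table on which accuracy can approach 1, while no layer has a smaller cross-entropy than a coin flip.

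## 1 Introduction

Dana [1] asks whether attention can do the memorizing usually credited to MLPs, and by what algorithm. That work gives a one-layer Attention-only Transformer (AoT) enough heads to interpolate the likely contexts of a finite dictionary. Interpolation leaves two questions open.

First, an MLP stores a regular rule at a cost that does not depend on how many tokens obey it. Can attention do the same, or must it pay for a growing dictionary?

Second, the KL bound of [1] multiplies the probability of the forgotten contexts by an uncontrolled constant. Is that constant an artifact of the proof?

We answer both by letting tokens be arbitrary vectors, as they are for frozen embeddings, image patches and hidden states. In the model of Section 3.1, we prove the following.

- **A threshold on the head dimension.** If $rd>(S-1)(d-1)$, one layer uniformly approximates every continuous map, at the classical rate of a one-hidden-layer MLP. Otherwise, there is a nonuniform polynomial distribution on which no layer beats uniform guessing in KL.
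- **A threshold on the loss.** For every $r$ and every prior, one layer is universal in $L^p$ for all $p<1$. A bounded Lipschitz target is matched within $\varepsilon$, outside probability $\delta$, by $O((\varepsilon\delta)^{-(S+d)d})$ heads.
- **The price of forgetting.** Below the first threshold, for some targets, the error on that exceptional set must average $\Omega(1/\delta)$. On a random dictionary of $N$ tokens, beating uniform guessing by a constant on a fixed rule can require values of total size $\Omega(\sqrt N)$.

The constructions also give an algorithm. The softmax denominator computes the input of a neuron, and heads that attend to the start token with different strengths compute its activation.

## 2 Related work

**Memorization by attention.** Dana [1], Mahdavi et al. [2] and Nichani et al. [3] store finitely many examples in a model that grows with their number. We borrow from [1] the use of transcendental numbers together with the linear independence of exponentials.

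**Universal approximation.** The theorems of [4, 5, 6] use MLPs. Hu et al. [7] use two attention layers, or one followed by a softmax, with output matrices that act along the sequence. Liu et al. [8] use one head after a linear layer that mixes positions. In our model only the attention weights mix positions. Luo et al. [9] show that relative positions alone are not universal, by considering constant sequences. A start token removes their obstruction, but not ours.

**Low-rank bottleneck.** Bhojanapalli et al. [10] show that a small head cannot produce every attention pattern. Dana [1] argues that enough heads remove the consequences for a finite dictionary. Amsel et al. [11] prove trade-offs between rank and number of heads. Theorem 1 gives the exact rotary dimension below which adding heads cannot restore universality.

**Heads as neurons.** Huben and Morris [12] simulate token-wise neurons with masked heads. On Boolean inputs, [13, 14] relate the number of heads to polynomial degree. Lemma 3 is a statement of this kind for a neuron that reads the whole context.

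**Tools.** Theorem 1 uses the Vostrecov–Kreines principle that ridge functions are dense when no homogeneous polynomial vanishes on their directions [15]. Theorem 2 uses the classical fact that Fejér kernels tend to zero in $L^p$ for $p<1$; see [16] for the failure of Fourier analysis in these spaces. Proposition 2 follows the counting method of [17].

## 3 Attention-only Transformers

A context is a matrix $x\in\Omega=[0,1]^{S\times d}$ with rows $x_1,\dots,x_S$, where $S\ge2$. It is drawn from a prior $\mu$. The next token follows $\pi(\cdot|x)$ on $M\ge2$ symbols. For logits $T:\Omega\to\mathbb R^M$, let
$$d_{KL}(\pi,T)=\mathbb E_{x\sim\mu}\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\mathrm{softmax}\,T(x)\big).$$
A finite dictionary with frozen embeddings corresponds to a prior of finite support.

### 3.1 Formalism

The start token is $z_0=pos_0$. The other tokens are embedded as $z_j=Ex_j+pos_j\in\mathbb R^D$, with $E$ linear. An AoT with $H$ heads computes
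$$T(x)=W_U\Big(z_S+\sum_{h=1}^H W^h_{OV}\sum_{j=0}^S\alpha^h_jz_j\Big),\qquad \alpha^h=\mathrm{softmax}\Big(\langle R^SW^h_Qz_S,\,R^jW^h_Kz_j\rangle,\ j=0:S\Big).$$
Queries and keys have dimension $d_h\ge2$. The width $D$, the number $H$, the embeddings and all weights are free.

The orthogonal matrix $R$ is fixed and shared by the heads. We assume that its eigenvalues are $e^{\mathrm i\theta}$ for $\theta\in\Theta$, where $\Theta=-\Theta$ is a set of real algebraic numbers. We write $r=|\Theta|$.

- Additive positional embeddings have $R=I$ and $r=1$.
- Rotary embeddings [18] have frequencies $\pm10000^{-2l/d_h}$ for $0\le l<d_h/2$, so $r=d_h$.

Except in Appendix A.1, our constructions use $D=d+2+M$ and matrices $W^h_{OV}$ of rank at most one. When $r\ge2$ they take $pos_1=\dots=pos_S$, so the rotation and the start token supply all positional information.

### 3.2 Universal approximation

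**Theorem 1.**

*(a) Suppose $rd>(S-1)(d-1)$. Every polynomial map $\Omega\to\mathbb R^M$ of degree at most $n$ is a uniform limit of AoTs with $(n+1)^{Sd}$ heads. Hence every continuous map is a uniform limit of AoTs, and $\inf_Td_{KL}(\pi,T)=0$ for every prior and every continuous positive $\pi$.*

*(b) Suppose $rd\le(S-1)(d-1)$. There is a nonzero polynomial $g(x_1,\dots,x_{S-1})$, with $|g|\le\frac12$ on $\Omega$, such that for every AoT and every $x_S$,*
$$\int g\,T\;dx_1\cdots dx_{S-1}=0.\tag{1}$$
*Under the uniform prior, every coordinate of every AoT is at $L^1$ distance at least $2\int g^2$ from $g$. Moreover, the distribution $\pi_g=\frac1M(1+g,\,1-g,\,1,\dots,1)$ satisfies*
$$d_{KL}(\pi_g,T)\ge d_{KL}(\pi_g,0)>0 .$$

**Remarks.** When $d\ge S-1$, the condition in (a) reads $r\ge S-1$. For example, rotary heads of dimension 128 on tokens of dimension 4096 are universal exactly when $S\le129$.

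By Jackson's theorem, (a) approximates a $C^s$ target within $O(H^{-s/(Sd)})$. This is Mhaskar's rate for an MLP with $H$ neurons reading the flattened context [19]. When $r\ge S-1$, Lemma 3 also simulates a given MLP neuron by neuron. Each fixed neuron with an analytic activation costs $O(\log(1/\varepsilon))$ heads.

For a $k$-gram model predicted at every position, the threshold depends on $k$ instead of $S$ (Appendix A.1).

Part (a) applies to any bounded set of tokens, by rescaling. Normalizing the tokens barely changes the negative result.

**Proposition 1.** *Let the tokens be independent and uniform on the unit sphere of $\mathbb R^d$. If $rd\le(S-1)(d-2)$, the conclusions of Theorem 1(b) hold for this prior. In particular, when $d\ge2(S-1)$, AoTs uniformly approximate every continuous map of normalized tokens if and only if $r\ge S-1$.*

The obstruction is also visible on a finite dictionary, although every table can be memorized there. Define the total value size
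$$B(T)=\sup_x\|W_Uz_S\|_\infty+\sum_h\sup_{x,j}\|W_UW^h_{OV}z_j\|_\infty .$$

**Corollary 1.** *Suppose $rd\le(S-1)(d-1)$. Draw $N$ token embeddings independently and uniformly in $[0,1]^d$, and let the prior be uniform on the $N^S$ contexts. With probability at least $0.99$, every AoT satisfies*
$$d_{KL}(\pi_g,T)\ge d_{KL}(\pi_g,0)-C\,B(T)/\sqrt N,$$
*where $C$ depends only on $g$, $S$ and $d$.*

Above the threshold, by contrast, a single AoT stores a given continuous rule to a given accuracy for all dictionaries at once.

## 4 Approximation on Most Contexts

### 4.1 Exponents below one

The obstruction disappears as soon as large errors are penalized less than linearly.

**Theorem 2.** *For every $r,S,d$, every prior $\mu$ on $\Omega$, every $0<p<1$ and every $F\in L^p(\mu;\mathbb R^M)$,*
$$\inf_T\int\|T-F\|^p\,d\mu=0 .$$

Together with Theorem 1, this proves the criterion of the abstract for Lebesgue measure and $0<p<\infty$. It also gives universality in probability. For Lipschitz targets we can count the heads. All norms in the next two statements are sup norms.

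**Theorem 3.** *Let $F:\Omega\to\mathbb R^M$ be $1$-Lipschitz and bounded by $1$. For every $r$, every prior $\mu$ and all $\varepsilon,\delta\in(0,\frac12)$, there is an AoT with*
$$H\le C(S,d)\,(\varepsilon\delta)^{-(S+d)d}\qquad\text{and}\qquad \mu\big(\|T-F\|>\varepsilon\big)\le\delta .$$

**Proposition 2.** *For every sufficiently small $\varepsilon$, there are a prior and a target as in Theorem 3 such that $\mu(\|T-F\|>\varepsilon)\le\frac14$ forces $H\ge c(S,d)\,\varepsilon^{-Sd}/\log(1/\varepsilon)$.*

**Remarks.** The count in [1] covers arbitrary tables and grows with the number of likely contexts. The count in Theorem 3 requires regularity, but does not depend on the dictionary.

By Proposition 2, the rate from Theorem 1(a) is optimal up to a logarithm for Lipschitz targets. The exponent of $\varepsilon$ in Theorem 3 is optimal up to a factor $1+d/S$.

### 4.2 Look-up tables

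Cross-entropy grows linearly with a wrong logit, so it behaves like the case $p=1$. Accuracy only requires convergence in probability.

**Corollary 2.** *Suppose $rd\le(S-1)(d-1)$, and let $v_g=\int g^2$.*

*(a) If a coordinate $T_1$ of an AoT is within $v_g$ of $g$ outside a set of volume $\delta$, then $|T_1-g|$ averages at least $v_g/\delta$ on that set.*

*(b) Let $M=2$, let the prior have density proportional to $|g|$, and let the next token be $\mathrm{sign}\,g(x)$. AoTs reach accuracy arbitrarily close to $1$, yet every AoT has $d_{KL}\ge\log2$.*

*(c) If $r+2\le\min(d,S-1)$, the conclusion of (b) holds for an explicit task. The tokens are independent and uniform on the sphere, and the label is the sign of the top-left $(r+2)\times(r+2)$ minor of $x$.*

For frozen embeddings below the threshold, the loss therefore cannot be bounded by the forgotten probability times a constant. The errors on the forgotten contexts must grow as those contexts become rarer.

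## 5 Conclusion

In our model, one attention layer is a universal approximator in KL exactly when its rotary dimension exceeds $(S-1)(1-1/d)$. Otherwise it can still be right on almost all contexts, but for some targets only by being very wrong on the rest.

These results concern existence. The constructions use large weights, and we prove nothing about training. The exact exponent in Theorem 3 remains open, as does the exact threshold on the sphere for $d<2(S-1)$.

## A Proofs of Universal Approximation

Write $m=S-1$. Let $U$ be the space of real sequences $j\mapsto\sum_{\theta\in\Theta}c_\theta e^{\mathrm i\theta j}$, for $j\in\mathbb Z$. We view $w=(w^1,\dots,w^d)\in U^d$ as a sequence of vectors $w_j\in\mathbb R^d$.

We use the Lindemann–Weierstrass theorem: exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.

**Lemma 1.** *Evaluation at any $r$ distinct integers is an isomorphism $U\to\mathbb R^r$. In particular, for any $r-1$ integers, some element of $U$ vanishes exactly on them.*

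*Proof: Lemma 1.* For distinct integers $j_1,\dots,j_r$,
$$\det\big[e^{\mathrm i\theta_aj_b}\big]_{a,b}=\sum_\sigma\mathrm{sgn}(\sigma)\exp\Big(\mathrm i\sum_b\theta_{\sigma(b)}j_b\Big).$$
All exponents are algebraic. By the strict rearrangement inequality, exactly one permutation maximizes $\sum_b\theta_{\sigma(b)}j_b$. Its exponential has coefficient $\pm1$, so the determinant is nonzero by Lindemann–Weierstrass. Since $\Theta=-\Theta$, taking real parts gives the statement over $\mathbb R$. □

The relevant set of directions is
$$\mathcal W=\{(\kappa_jw_j)_{j=1:m}\ :\ \kappa\in\mathbb R^m,\ w\in U^d\}\subset\mathbb R^{m\times d}.$$

**Lemma 2.** *If $rd\le m(d-1)$, a nonzero polynomial vanishes on $\mathcal W$. Otherwise $\mathcal W$ has nonempty interior.*

*Proof: Lemma 2.* Suppose $rd\le m(d-1)$, and set $\kappa_1=1$. The $md$ entries are then polynomials in $m-1+rd<md$ variables, so they satisfy a nonzero polynomial relation. The relation extends to $\kappa_1\neq0$ by rescaling $w$, and to $\kappa_1=0$ by continuity.

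Suppose $rd>m(d-1)$. If $r\ge m$, Lemma 1 gives $\mathcal W=\mathbb R^{m\times d}$. Otherwise let $l=m-r\ge1$, so that $ld+1\le m$. Consider the blocks
$$J_a=\{(a-1)l+1,\dots,al+1\}\subset[m],\qquad a=1,\dots,d .$$
Consecutive blocks share one point, and each block misses $r-1$ points of $[m]$. Choose $w^a\in U$ vanishing exactly on $[m]\setminus J_a$.

We show that the differential of $(\kappa,w)\mapsto(\kappa_jw_j)_j$ is onto at this $w$ and $\kappa=(1,\dots,1)$. Let $Y=(Y^1,\dots,Y^d)$ be orthogonal to its image. Varying $w$ shows that each $Y^a$ is orthogonal to $U$ restricted to $[m]$. Varying $\kappa$ gives $\sum_aY^a_jw^a_j=0$ for every $j$.

Put $y^a_j=Y^a_jw^a_j$. Each $y^a$ is supported on $J_a$ and has entries summing to zero, and $\sum_ay^a=0$. Only the last point of $J_1$ can lie in another block, so $y^1$ vanishes at all other points. Its sum is zero, hence $y^1=0$. The same argument then gives $y^2=\dots=y^d=0$.

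Thus $Y^a$ is supported on the $r-1$ points outside $J_a$. Elements of $U$ take arbitrary values there, so $Y^a=0$. The differential is onto, and the image contains an open set. □

We now fix the embedding. If $\Theta$ contains some $\theta\neq0$, put $p_j=1$ and $\beta_j=\cos(\theta j)$. Otherwise put $p_j=\beta_j=e^j$. In both cases $(\beta_j/p_j)_j\in U$, and $\beta_1,\dots,\beta_S$ are linearly independent over $\mathbb Q$ by Lindemann–Weierstrass. In $\mathbb R^d\times\mathbb R\times\mathbb R\times\mathbb R^M$, take
$$z_0=(0,0,1,0),\qquad z_j=(x_j,p_j,0,0),$$
and let $W_U$ read the last block. The skip connection then contributes zero, so these AoTs form a vector space.

Call a linear form *admissible* if it can be written
$$\ell(x)=\sum_{j\le m}e^{\tau\beta_j}\,w_j\cdot x_j+v\cdot x_S,\qquad \tau\in\mathbb R,\ w\in U^d,\ v\in\mathbb R^d .$$
When $r\ge m$, every linear form is admissible.

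**Lemma 3 (Heads as a neuron).** *If $\ell$ is admissible and $G:\mathbb R\to\mathbb R^M$ is a polynomial of degree at most $n$, then $G\circ\ell$ is a uniform limit of AoTs with $n+1$ heads.*

*Proof: Lemma 3.* Choose a real vector $q$ with a nonzero component in every eigenspace of $R$. Then $q,Rq,\dots,R^{r-1}q$ are independent, so $y\mapsto(\langle R^{S-j}q,y\rangle)_j$ maps onto $U$. Choose $q'$ independent of $q$, which is possible since $d_h\geq2$.

Given $w\in U^d$, $\tau\in\mathbb R$, $u\in\mathbb R^d$ and $c,\lambda>0$, we can therefore build a head with
$$W_Qz_S=q+\frac{u\cdot x_S}{\lambda}\,q',\qquad \langle R^{S-j}q,W_Kz_j\rangle=w_j\cdot x_j+\tau\beta_j\quad(1\le j\le S).$$
The key $y_0=W_Kz_0$ is still free. Take the least-norm solution of $\langle R^Sq,y_0\rangle=-\log c$ and $\langle R^Sq',y_0\rangle=-\lambda$.

The start token now has score $-\log c-u\cdot x_S$, and token $j$ has score $w_j\cdot x_j+\tau\beta_j+O(1/\lambda)$. Let $W_{OV}$ read the flag of the start token, so that the head outputs $\alpha_0$ times any chosen vector of $\mathbb R^M$.

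Apply this to $(\eta w,\eta u)$ and let $\lambda\to\infty$. Then $\alpha_0$ converges uniformly to
$$\frac1{1+cZ_\eta(x)},\qquad Z_\eta(x)=\sum_{j=1}^Se^{\tau\beta_j}e^{\eta(w_j\cdot x_j+u\cdot x_S)} .$$
Choose $u$ with $e^{\tau\beta_S}w_S+Z_0u=v$. Then $\ell_\eta=(Z_\eta-Z_0)/\eta$ tends uniformly to $\ell$ as $\eta\to0$. Also
$$1+cZ_\eta=(1+cZ_0)(1+t_c\eta\ell_\eta),\qquad t_c=\frac{c}{1+cZ_0}.$$
The numbers $t_1,\dots,t_{n+1}$ are distinct and nonzero. By partial fractions,
$$\frac{G(\ell_\eta)}{\prod_{c=1}^{n+1}(1+t_c\eta\ell_\eta)}$$
is a combination of these $n+1$ limiting heads, with coefficients in $\mathbb R^M$. It tends uniformly to $G\circ\ell$ as $\eta\to0$. □

**Lemma 4.**

*(i) If $rd>m(d-1)$, every polynomial map of degree at most $n$ is a uniform limit of AoTs with $(n+1)^{Sd}$ heads.*

*(ii) For any $r$, every finite sum of maps $G(x\zeta)$, with $\zeta\in\mathbb R^d$ and $G:\mathbb R^S\to\mathbb R^M$ polynomial of degree at most $n$, is a uniform limit of AoTs with $(n+1)^{S+d-1}$ heads.*

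*Proof: Lemma 4.* In case (i), let $\mathcal L$ be the set of all linear forms. In case (ii), let it be the set of forms $\xi^Tx\zeta$, with $\xi\in\mathbb R^S$ and $\zeta\in\mathbb R^d$. By polarization, the target is a combination of powers $\ell^i$ with $\ell\in\mathcal L$ and $i\le n$.

We claim that a polynomial in the coefficients of $\ell$ that vanishes on the admissible members of $\mathcal L$ vanishes on all of $\mathcal L$. Distinct monomials in $(e^{\tau\beta_j})_{j\le m}$ are exponentials in $\tau$ with distinct rates, so they are linearly independent. A polynomial identity therefore persists when $(e^{\tau\beta_j})_j$ is replaced by an arbitrary $\kappa\in\mathbb R^m$. In case (i), the claim follows from Lemma 2. In case (ii), take $w_j=\omega_j\zeta$ and $v=\xi_S\zeta$, where $\omega\in U$ has no zero in $[m]$, and set $\kappa_j=\xi_j/\omega_j$.

A linear functional of $\ell^n$ is a polynomial in $\ell$. By the claim, the span of $\{\ell^n:\ell\in\mathcal L\}$ has a basis $\ell_1^n,\dots,\ell_b^n$ with every $\ell_t$ admissible. In case (i), $b\le(n+1)^{Sd-1}$. In case (ii), $(\xi^Tx\zeta)^n$ is homogeneous of degree $n$ in both $\xi$ and $\zeta$, so $b\le(n+1)^{S-1}(n+1)^{d-1}$.

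For nonzero $\ell\in\mathcal L$, differentiate $\ell^n=\sum_tc_t\ell_t^n$ repeatedly in a direction on which $\ell$ equals 1. This expresses each lower power $\ell^i$ through the $\ell_t^i$. The target is thus $\sum_tG_t\circ\ell_t$ with $\deg G_t\le n$, and Lemma 3 needs $(n+1)b$ heads. □

*Proof: Theorem 1.* Part (a) follows from Lemma 4(i) and the Weierstrass theorem, together with $d_{KL}(\pi,T)\le2\|T-\log\pi\|_\infty$.

For (b), let $P\neq0$ vanish on $\mathcal W$, and fix $x_S$. In any head, the score of token $j\in[m]$ is $w_j\cdot x_j$ plus a constant, where
$$w_j=E^TW_K^TR^{S-j}W_Qz_S .$$
This $w$ belongs to $U^d$. The scores of tokens $0$ and $S$ are constant. Every coordinate of $T$, skip connection included, is therefore a finite sum of terms
$$A(x)\,f(x),\qquad f(x)=\psi(w_1\cdot x_1,\dots,w_m\cdot x_m),\tag{2}$$
with $A$ affine, $\psi$ smooth and $w\in U^d$.

By the chain rule, $P(\partial)$ acts on $\psi$ as the differential operator with symbol $\kappa\mapsto P((\kappa_jw_j)_j)$. This symbol is zero, so $P(\partial)f=0$. Let $P'$ be the derivative of $P$ in the direction $\nabla A$. Leibniz's rule gives
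$$P(\partial)(Af)=A\,P(\partial)f+P'(\partial)f=P'(\partial)f .$$
Applying $P(\partial)$ once more gives zero. Hence $P(\partial)^2T=0$ for every AoT.

Let $\phi=\prod_{j\le m,\,a\le d}\big(x_{ja}(1-x_{ja})\big)^{2\deg P+1}$ on the cube, extended by zero, and put $g=P(-\partial)^2\phi$. On the cube, $g$ is a polynomial. It is nonzero, because its Fourier transform is a product of nonzero entire functions. Rescale it so that $|g|\le\frac12$. Integration by parts gives (1).

Consequently $\int g^2=\int g(g-T_1)\le\frac12\int|g-T_1|$, and likewise for the other coordinates. Finally, Jensen's inequality $\log\sum_ie^{T_i}\ge\log M+\frac1M\sum_iT_i$ gives, for any prior,
$$d_{KL}(\pi_g,T)-d_{KL}(\pi_g,0)\ge-\frac1M\,\mathbb E\big[g\,(T_1-T_2)\big].\tag{3}$$
For the uniform prior the right side is zero by (1). □

*Proof: Proposition 1.* The hypothesis forces $d\ge3$. Consider polynomials $g$ that are harmonic and homogeneous of degree $n$ in each of $x_1,\dots,x_m$. They form a space whose dimension is of order $n^{m(d-2)}$.

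Each partial derivative of $g$, restricted to $U^d$, is homogeneous of degree $mn-1$ in $rd$ variables. Requiring $\nabla g=0$ on $U^d$ thus imposes $O(n^{rd-1})$ linear conditions. Since $rd-1<m(d-2)$, a nonzero solution exists for large $n$. By Euler's identity, $g$ also vanishes on $U^d$.

We show that $g$ is orthogonal to every term (2). By continuity, we may assume that $w_1,\dots,w_m$ are nonzero. Let $Q$ be harmonic and homogeneous in each $x_j$, with $Q(w)=0$. Average $Q$ over independent rotations of each $x_j$ that fix $w_j$. The result is a multiple of a product of zonal harmonics, and it still vanishes at $w$. Zonal harmonics are nonzero at their poles, so the average is zero. Since $f$ is invariant under these rotations, $\int Qf=0$.

This applies to $Q=g$, to $Q=\partial_{ja}g$, and to the harmonic polynomial
$$Q=x_{ja}\,g-\frac{|x_j|^2\,\partial_{ja}g}{2n+d-2}.$$
As $|x_j|=1$, we get $\int gAf=0$ for every affine $A$. After rescaling $g$, the rest is as in Theorem 1(b).

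For the last statement, $d\ge2m$ and $r\le m-1$ imply $rd\le m(d-2)$. The case $r\geq m$ follows from Theorem 1(a). □

*Proof: Corollary 1.* Let $\Delta$ be the largest difference between the dictionary average and the uniform average of a monomial of degree at most $\deg g+1$ times the indicator of a half-space. Half-spaces form a VC class, so $\mathbb E\Delta\le C/\sqrt N$ [20, Theorems 2.6.4 and 2.14.1]. By Markov's inequality, $\Delta\le100C/\sqrt N$ with probability at least $0.99$.

Fix all tokens except $x_j$, with $j\le m$. A coordinate of head $h$ has the form $sA(x_j)+(1-s)A'$. Here $s$ is a sigmoid of an affine function of $x_j$, $A$ is affine and $A'$ is constant. Both $A$ and $A'$ are bounded by the contribution $B_h$ of that head to $B(T)$.

Now $s=\int_0^1\mathbb 1[s>t]\,dt$ is an average of indicators of half-spaces. Moreover, $gA$ and $gA'$ are polynomials in $x_j$ with coefficients $O(B_h)$. Replacing the law of $x_j$ by the uniform law therefore changes $\mathbb E[g(T_1-T_2)]$ by $O(B(T)\Delta)$, including the skip connection.

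After doing this for $j=1,\dots,m$, the expectation is zero by (1). Inequality (3) concludes. □

### A.1 Auto-regressive AoT

Let $T^{(i)}$ denote the causal output at position $i$, obtained by replacing $S$ with $i$ in Section 3.1.

**Corollary 3.** *Let $2\le k\le S$. The following holds if and only if $rd>(k-1)(d-1)$: for every continuous $F$ and every $\varepsilon>0$, a single AoT satisfies*
$$\|T^{(i)}(x)-F(x_{i-k+1},\dots,x_i)\|\le\varepsilon\qquad\text{for all }x\in\Omega\text{ and }k\le i\le S .$$

*Proof: Corollary 3.* Necessity is Theorem 1(b) at position $k$.

For sufficiency, use one-hot positional embeddings, so that every position has its own free constant in queries and keys. Fix $i$, and build the head of Lemma 3 for the window $i-k+1,\dots,i$, using $R^i$ in the equations for $y_0$. Choose the constants in the keys of positions $1,\dots,i-k$ so that they contribute $-\Lambda$ to the limiting scores at position $i$.

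At every other position $i'$, take $-R^{-i'}y_0/|y_0|$ as the constant part of the query. Since $|y_0|$ is of order $\lambda$, the score of the start token there tends to $-\infty$ as $\lambda\to\infty$. All other scores stay bounded.

Let $\lambda\to\infty$, then $\Lambda\to\infty$. The head converges to the limiting head of Lemma 3 at position $i$, and to zero elsewhere. We can thus apply the construction of Theorem 1(a) separately for each $i$ and add the results. □

## B Proofs for Approximation on Most Contexts

*Proof: Theorem 2.* We may treat one output coordinate. Let $V$ be the complex span of the functions $\exp(\mathrm i\,\xi^Tx\zeta)$, and let $\bar V$ be its closure for the distance $\int|f-f'|^pd\mu$. By Lemma 4(ii) and the Weierstrass theorem, real parts of elements of $V$ are uniform limits of AoTs. It suffices to prove that $\bar V$ is all of $L^p(\mu)$.

Let $f_1=\exp(\mathrm i\,\xi_1^Tx\zeta_1)$ and $f_2=\exp(\mathrm i\,\xi_2^Tx\zeta_2)$, and put $\psi=\xi_1^Tx\zeta_2$. For $t\neq0$,
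$$(t\xi_1+\xi_2)^Tx\,(\zeta_2+\zeta_1/t)=\xi_1^Tx\zeta_1+\xi_2^Tx\zeta_2+t\psi+\frac1t\,\xi_2^Tx\zeta_1 .$$
So $f_1f_2e^{\mathrm it\psi}$ is uniformly within $O(1/|t|)$ of $V$.

Let $K_n(s)=\sum_{|l|<n}(1-|l|/n)e^{\mathrm ils}$ be the Fejér kernel. The trigonometric polynomial $1-K_n$ has no constant term. Hence, for fixed $n$,
$$f_1f_2\,\big(1-K_n(t\psi+s)\big)$$
is uniformly within $O(1/|t|)$ of $V$, whatever the phase $s$. Its distance to $f_1f_2$, averaged over $s\in[0,2\pi]$, equals $\frac1{2\pi}\int_0^{2\pi}K_n^p$ for every $t$.

This integral tends to zero. Indeed, $K_n\ge0$ has mean 1 and tends to zero almost everywhere, and $K_n^p$ is uniformly integrable because $p<1$. Choosing $n$, then $t$, then $s$ gives $f_1f_2\in\bar V$.

Thus $V\cdot V\subset\bar V$. Multiplication by a bounded function is continuous, so $V\cdot\bar V\subset\bar V$. It follows that $\bar V$ contains the algebra generated by $V$. This algebra is dense in $C(\Omega)$ by Stone–Weierstrass, and hence in $L^p(\mu)$. □

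*Proof: Theorem 3.* Constants depend only on $S$ and $d$.

**Step 1: cells.** Put $\rho=\varepsilon\delta/(8Sd)$, and cut $\mathbb R$ with a grid of mesh $\varepsilon/2$. Call $x$ *good* if all its entries are farther than $2\rho$ from the grid. Under a uniformly random shift of the grid, each entry fails with probability $\delta/(Sd)$. Fix a shift for which the good contexts have probability at least $1-\delta$.

The grid cuts $\Omega$ into at most $(3/\varepsilon)^{Sd}$ cells, and $F$ varies by at most $\varepsilon/2$ on each. Let $\gamma=\frac\varepsilon4(\varepsilon/3)^{Sd}$. For each cell we build a sum of polynomials $G(x\zeta)$ that is within $\gamma$ of the cell's indicator at all good points.

**Step 2: gates.** Let $0<\gamma'<\frac12$, and consider a product of $S$ grid intervals. There is a polynomial $[0,1]^S\to[0,1]$ of degree $O(\rho^{-1}\log(1/\gamma'))$ that is within $\gamma'$ of its indicator wherever all coordinates are at least $\rho$ from the grid.

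This is a standard amplification. For one interval, take an $O(1/\rho)$-Lipschitz ramp between the values $\frac15$ and $\frac45$. Jackson's theorem approximates it within $\frac1{10}$ in degree $O(1/\rho)$. Compose with $y\mapsto\Pr(\mathrm{Bin}(l,y)>l/2)$, where $l=O(\log(S/\gamma'))$. Hoeffding's inequality bounds the error by $\gamma'/S$. Then multiply over the $S$ coordinates.

**Step 3: one column at a time.** Write the indicator of a cell as $\chi_1\cdots\chi_d$, where $\chi_a$ depends on the column $xe_a$. We construct
$$f_a(x)=\int\Phi_a(x\zeta)\,d\nu_a(\zeta),\qquad a=0,\dots,d .$$
Here $\Phi_a:[0,1]^S\to[0,1]$ is a polynomial of degree at most $n_a$, with $n_a$ nondecreasing. The signed measure $\nu_a$ has finite support in the probability simplex of $\mathbb R^d$, so $x\zeta\in[0,1]^S$. Start with $\Phi_0=1$, $n_0=1$ and $\nu_0$ a unit mass at $e_1$.

Given stage $a-1$, let $n=n_{a-1}$ and $t_i=i\rho/n$ for $0\le i\le n$. Lagrange interpolation gives weights $\lambda_i$ with $Q(1)=\sum_i\lambda_iQ(t_i)$ for every polynomial $Q$ of degree at most $n$. They satisfy
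$$\sum_i|\lambda_i|\le\sum_i\frac{(n/\rho)^n}{i!\,(n-i)!}\le(2e/\rho)^n .$$
Define $\nu_a$ by replacing each atom $\zeta$ of $\nu_{a-1}$ with the atoms $(1-t_i)e_a+t_i\zeta$, multiplying its mass by $\lambda_i$. Then
$$\int\Phi_{a-1}(x\zeta)\,d\nu_a(\zeta)=f_{a-1}(x),\qquad \|\nu_a\|\le L_a:=(2e/\rho)^{n_0+\dots+n_{a-1}} .$$
The function has not changed, but $x\zeta$ is now within $\rho$ of $xe_a$ on the whole support of $\nu_a$.

Let $\phi_a$ be the gate of Step 2 for $\chi_a$, with $\gamma'=\gamma/(dL_a)$, and set $\Phi_a=\Phi_{a-1}\phi_a$. At a good point, $|\phi_a(x\zeta)-\chi_a(x)|\le\gamma'$ on the support of $\nu_a$. Therefore
$$|f_a-\chi_af_{a-1}|\le\gamma/d .$$
After $d$ stages, $|f_d-\chi_1\cdots\chi_d|\le\gamma$ at every good point.

**Step 4: counting.** Since $\log(1/\gamma)=O(\log(1/\rho))$, we can take $n_a=O(n_{a-1}\rho^{-1}\log(1/\rho))$. Hence $n_d=O\big((\rho^{-1}\log(1/\rho))^d\big)$.

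Multiply each cell's $f_d$ by a value of $F$ on that cell, and sum over cells. The sum is within $3\varepsilon/4$ of $F$ at good points. Lemma 4(ii) approximates it uniformly within $\varepsilon/4$ using $(n_d+1)^{S+d-1}=O(\rho^{-(S+d)d})$ heads. □

*Proof: Proposition 2.* Let $L=\lfloor1/(4\varepsilon)\rfloor$, and let $\mu$ be uniform on the $n=L^{Sd}$ points of $\{1/L,\dots,1\}^{S\times d}$. Any assignment of values $\pm1/(2L)$ to these points extends to the first coordinate of a valid target. An AoT that approximates it must have the correct sign on at least $3n/4$ points.

Each score is a polynomial of degree at most 2 in the integer matrix $Lx$, with $O(1)$ coefficients. Its exponential is a monomial of degree $O(L^2)$ in the exponentials of those coefficients. The values are affine in $x$. After clearing the positive denominators, the sign of $T_1$ at a grid point is the sign of a polynomial of degree $O((H+1)L^2)$ in $b=\Theta(H+1)$ variables. A small shift of the constant term removes zeros and preserves the correct signs.

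If $b>n$, the bound already holds. Otherwise we use Warren's theorem [21]: $n$ polynomials of degree at most $\Delta$ in $b\le n$ variables realize at most $(4e\Delta n/b)^b$ strict sign vectors. Here this is $L^{O(H+1)}$.

By Hoeffding's inequality, each sign vector agrees on at least $3n/4$ points with at most a fraction $e^{-n/8}$ of the assignments. Some assignment therefore requires $(H+1)\log L=\Omega(n)$. □

*Proof: Corollary 2.* For (a), let $\mathcal E$ be the exceptional set. By (1),
$$v_g=\int g\,(g-T_1)\le\frac{v_g}2+\frac12\int_{\mathcal E}|g-T_1| .$$

For (b) and (c), let $y(x)\in\{\pm1\}$ be the label and let $\Delta=T_1-T_2$. Theorem 2 applied to $F=(y,0)$ gives accuracy arbitrarily close to 1. By convexity,
$$d_{KL}=\mathbb E\log(1+e^{-y\Delta})\ge\log2-\tfrac12\mathbb E[y\Delta].$$
In (b), $\mathbb E[y\Delta]$ is proportional to $\int g\Delta=0$.

In (c), condition on all tokens except the first $r+2$, which fixes the query. For one head, the key directions $w_j$ span at most $r$ dimensions. Its contribution to $\Delta$ reads one further direction through the values. Some unit vector supported on the first $r+2$ coordinates is orthogonal to all these directions.

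Reflect the first $r+2$ tokens along that vector. This preserves their law and the head's contribution, and it reverses $y$. Each head, and likewise the skip connection, thus contributes zero to $\mathbb E[y\Delta]$. □
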